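\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\Cy}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\m}{\mathsf m}
\newcommand{\meas}{\mathrm{meas}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\begin{document}
\title[Spectral measures of deformed matrices]{Large deviations for spectral measures of deformed Gaussian and Wishart matrices in an arbitrary direction}
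\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a large deviations principle for the spectral measure of $H_n+A_n$ in a direction $e_n$, where $H_n$ is a GOE or GUE matrix and the pair $(A_n,e_n)$ is deterministic. The matrices $A_n$ must be uniformly bounded and the spectral data of the pair must converge, but the rank of $A_n$ and the position of $e_n$ are unrestricted. We do the same for Wishart matrices with aspect ratio in $(0,1]$ and covariance bounded above and below. The rate functions are variational. For a rank-one spike at any angle to $e_n$ we compute them up to an optimization over two real variables, which settles a question left open by Noiry and Rouault. For additive deformations of any rank we compare the rate function with the reversed relative entropy with respect to the free convolution.
\end{abstract}

\keywords{Large deviations, spectral measures, Jacobi coefficients, sum rules, deformed ensembles}
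\subjclass[2020]{60F10, 60B20, 47B36}
\maketitle

\section{Introduction}

Let $M_n$ be a self-adjoint $n\times n$ matrix with eigenvalues $\lambda_k$ and orthonormal eigenvectors $\phi_k$. Its spectral measure in the direction of a unit vector $e_n$ is
\[
\mu_n=\sum_{k=1}^n|\langle\phi_k,e_n\rangle|^2\,\delta_{\lambda_k}.
\]
For the classical random matrix ensembles, $\mu_n$ deviates from its limit at speed $n$, whereas the empirical eigenvalue distribution does so at speed $n^2$.

Gamboa and Rouault \cite{GR} and Gamboa, Nagel and Rouault \cite{GNR,GNRmat} established the large deviations principle (LDP) for $\mu_n$ in ensembles that are invariant under conjugation. The rate function is a reversed relative entropy plus a cost for each outlier. Writing it in terms of Jacobi coefficients produces sum rules, among them that of Killip and Simon \cite{KS}. The high temperature regime was treated recently in \cite{GN}. In all these models the weights are independent of the eigenvalues and the choice of $e_n$ is irrelevant.

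A deterministic deformation destroys both properties. For deformed models, work at speed $n$ has mostly concerned extreme eigenvalues: see \cite{Maida,BGM} for finite rank and \cite{McK,HM,BG} for full rank. Biroli and Guionnet \cite{BiG} also handle the overlap of the top eigenvector with a spike. The closest work to ours is that of Noiry and Rouault \cite{NR}. They obtained the LDP for $\mu_n$, with an explicit rate function, for the GUE and the complex Laguerre ensemble perturbed by a rank-one spike \emph{along $e_n$}. For a spike of the GUE at an angle to $e_n$, they deduced an LDP by contraction from matrix measures and left open the computation of its rate function \cite[Section 6.2]{NR}. We know of no earlier LDP for $\mu_n$ under a general deterministic deformation of full rank.

In this paper we remove the restrictions on the rank and on the direction, for real and complex matrices. We assume that the deformations are uniformly bounded and that their spectral data converge. This is assumption (H) below, and any bounded sequence satisfies it along a subsequence. Theorem \ref{thm:add} gives the LDP for additive deformations of the Gaussian ensembles. Theorem \ref{thm:mult} gives it for Wishart matrices with aspect ratio in $(0,1]$, when the covariance is also bounded below. Each rate function is the infimum of a series of nonnegative terms built from the Jacobi coefficients.

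We do not evaluate this infimum in general, but we describe it on the measure side in several cases. For an additive deformation of fixed finite rank, it is the Killip--Simon functional plus a finite correction (Theorem \ref{thm:fin}). In rank one, for both models, the correction is expressed through the Stieltjes transform of the measure, which answers the question of \cite{NR}. For additive deformations of any rank, Theorem \ref{thm:full} shows that a measure carried by the limiting bulk has finite rate exactly when it satisfies a Szeg\H o condition. If $e_n$ is an eigenvector of the deformation, it gives an exact formula under a support condition.

The proofs in \cite{NR} use that the Jacobi coefficients remain independent, or that the change of measure is a function of $\mu_n$. Neither holds here. We run the tridiagonalization of \cite{Trotter,DE} on the deformed matrix and reveal one Gaussian vector at each step, as in Bolthausen's conditioning method \cite{Bolt}. The Jacobi coefficients become functions of the joint spectral measure of these vectors and $e_n$ with respect to the \emph{deterministic} matrix. That measure satisfies an LDP of the log-determinant type found in \cite{GNRmat} and in Austin's almost periodic entropy \cite[Chapter 8]{Austin}. We prove the version we need, in which one of the vectors is prescribed.

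The paper is organized as follows. Section \ref{sec:not} introduces the models and the assumption. Sections \ref{sec:op} and \ref{sec:ldp} collect facts on Jacobi coefficients, sum rules and large deviations. The LDPs are stated and proved in Section \ref{sec:main}, and Section \ref{sec:full} studies the measure side in full rank. Two technical lemmas are proved in the appendix.

\section{Notations}\label{sec:not}

We take $\beta=1$ and $\KK=\R$, or $\beta=2$ and $\KK=\mathbb C$, and set $\beta'=\beta/2$. \emph{All LDPs are at speed $\beta'n$.} For a self-adjoint operator $A$ and a vector $y$, the spectral measure is $\mu_{A,y}(B)=\langle y,1_B(A)y\rangle$. We write $\G_\mu(\lambda)=\int(\lambda-x)^{-1}d\mu(x)$ and $G(x)=x-1-\log x$.

Let $\rho$ be a probability measure, $\gamma$ a finite measure, and $h$ the density of the absolutely continuous part of $\gamma$ with respect to $\rho$. We set
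\[
\K(\rho\,|\,\gamma)=-\int\log h\,d\rho ,
\]
which is the Kullback--Leibler divergence when $\gamma(\R)=1$. For $c>0$ we have $\K(\rho\,|\,c\gamma)=\K(\rho\,|\,\gamma)-\log c$. Hence $\K(\rho\,|\,\cdot)$ is weakly lower semicontinuous and $\K(\rho\,|\,\gamma)\ge-\log\gamma(\R)$.

A \emph{standard vector} of $\KK^n$, or of a subspace, is a random vector with density proportional to $\exp(-\beta'n\|g\|^2)$.

\medskip
\noindent{\bf The Hermite ensemble.} The self-adjoint matrix $H_n$ on $\KK^n$ has density proportional to $\exp(-\frac{\beta'n}2\tr H^2)$. Its equilibrium measure is the semicircle law $\SC$ on $[-2,2]$.

\medskip
\noindent{\bf The Laguerre ensemble.} Let $N\ge n$ with $\tau_n=n/N\to\tau\in(0,1]$. The $n\times N$ matrix $X_n$ over $\KK$ has density proportional to $\exp(-\beta'N\tr XX^*)$. The equilibrium measure of $X_nX_n^*$ is the Marchenko--Pastur law $\MP_\tau$ on $[\tau^-,\tau^+]$, where $\tau^\pm=(1\pm\sqrt\tau)^2$.

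Gaussian concentration gives the standard bound
\begin{equation}\label{tight}
\lim_{L\to\infty}\limsup_n\frac1n\log\PP(\|H_n\|>L)=-\infty ,
\end{equation}
and the same for $X_n$.

\medskip
\noindent{\bf The deformations.} Let $A_n$ be a deterministic self-adjoint matrix on $\KK^n$, $\m_n$ the counting measure of its eigenvalues, and $e_n\in\KK^n$ a deterministic unit vector. We say that $(A_n,e_n)$ satisfies (H) if $\sup_n\|A_n\|<\infty$ and:
\begin{itemize}
\item[(H1)] $\m_n/n$ converges weakly to a measure $\rho$;
\item[(H2)] $\mu_{A_n,e_n}$ converges weakly to a measure $\nu$;
\item[(H3)] there is a compact set $E$ such that $\m_n(O)\to\infty$ for every open set $O$ meeting $E$, and $\m_n$ converges vaguely on $\R\setminus E$ to a locally finite measure $\m$.
\end{itemize}
Thus $\supp\rho\subset E$, and $\m$ counts the limiting outliers, of which there may be infinitely many. We put $\m(B)=\infty$ if $B$ meets $E$.

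Every bounded sequence satisfies (H) along a subsequence. Indeed, extract so that $\m_n(O)$ converges in $[0,\infty]$ for all rational open intervals $O$. Let $E$ be the complement of the union of those with a finite limit, and extract again by weak and vague compactness.

\medskip
\noindent{\bf Frames.} A \emph{system} is a bounded self-adjoint operator $A$ on a separable Hilbert space over $\KK$, together with a finite or infinite sequence of vectors $y_0,y_1,\dots$. It is \emph{admissible} if its first vector has spectral measure $\nu$ and
\[
\rank 1_B(A)\le\m(B)\quad\text{for every Borel set }B .
\]
Let $\Cy(y_0,\dots,y_j)$ be the smallest closed $A$-invariant subspace containing $y_0,\dots,y_j$. We denote by $\gamma(y_j)$ the spectral measure of the component of $y_j$ orthogonal to $\Cy(y_0,\dots,y_{j-1})$, and set
\begin{equation}\label{Lam}
\Lambda(y_j)=\|y_j\|^2-1+\K(\rho\,|\,\gamma(y_j))\ \ge\ G(\|y_j\|^2)\ \ge\ 0 .
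\end{equation}
We have $\Lambda(y_j)=0$ if and only if $y_j\perp\Cy(y_0,\dots,y_{j-1})$ and $\mu_{A,y_j}=\rho$.

A \emph{frame} is an admissible system whose vectors form an infinite orthonormal sequence, numbered $v_1,v_2,\dots$. We write $P_k^\perp$ for the orthogonal projection onto $\{v_1,\dots,v_k\}^\perp$.

\section{Recap on orthogonal polynomials}\label{sec:op}

Let $\M_\infty$ be the set of probability measures on $\R$ whose support is compact and infinite. The three-term recursion of the orthonormal polynomials puts $\M_\infty$ in bijection with the bounded sequences $(a_k,b_k)_{k\ge1}$ with all $a_k>0$. If $J$ is the Jacobi operator on $\ell^2$ with diagonal $(b_k)$ and off-diagonal $(a_k)$, and $(\delta_k)$ is the canonical basis, then $\mu=\mu_{J,\delta_1}$. In particular $b_1$ and $a_1^2$ are the mean and variance of $\mu$. The measure is carried by $[0,\infty)$ if and only if
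\begin{equation}\label{zpar}
b_k=z_{2k-2}+z_{2k-1},\qquad a_k^2=z_{2k-1}z_{2k},
\end{equation}
with $z_0=0$ and $z_k>0$ for $k\ge1$. A finitely supported measure has finitely many coefficients, and we complete them by zeros.

For a unit vector $e$, the coefficients of $\mu_{W,e}$ are produced by the Lanczos recursion
\begin{equation}\label{lanczos}
v_1=e,\qquad b_k=\langle v_k,Wv_k\rangle,\qquad a_kv_{k+1}=P_k^\perp Wv_k,\qquad\|v_{k+1}\|=1 .
\end{equation}

Let $J'$ be the compression of $J$ to $\delta_1^\perp$, and let $\eta_\mu=\mu_{J',a_1\delta_2}$ be the \emph{stripped measure}, which has mass $a_1^2$. By Schur's formula,
\begin{equation}\label{strip}
1/\G_\mu(\lambda)=\lambda-b_1-\G_{\eta_\mu}(\lambda).
\end{equation}
This extends $1/\G_\mu$ to the complement of $\supp\eta_\mu$. We denote by $\zeta_-$ and $\zeta_+$ the minimum and maximum of $\supp\eta_\mu$. Thus $\zeta_+$ is the largest zero of $\G_\mu$ to the right of the essential spectrum of $J$, or the top of that spectrum if there is no such zero. The description of $\zeta_-$ is symmetric.

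\section{Recap on LDP and sum rules}\label{sec:ldp}

\subsection{Sum rules}
Suppose that $\mu\in\M_\infty$ and that the points $x_j$ of $\supp\mu\setminus[-2,2]$ are isolated. We then set
\[
\I^H_\meas(\mu)=\K(\SC\,|\,\mu)+\sum_j\mathcal F_H(x_j),\qquad\mathcal F_H(x)=\int_2^{|x|}\sqrt{t^2-4}\,dt ,
\]
and otherwise $\I^H_\meas(\mu)=\infty$. For $\mu$ carried by $[0,\infty)$, we define $\I^L_\meas(\mu)$ in the same way from $\MP_\tau$, the interval $[\tau^-,\tau^+]$ and
\[
\mathcal F_L(x)=\bigg|\int_{\tau^\pm}^x\frac{\sqrt{(t-\tau^-)(t-\tau^+)}}{\tau t}\,dt\bigg| ,
\]
where the integral starts at the edge nearest to $x$.

\begin{theorem}[\cite{KS}, \cite{GNR}]\label{thm:sum}
For $\mu\in\M_\infty$ we have, in $[0,\infty]$,
\[
\sum_{k\ge1}\big(\tfrac12b_k^2+G(a_k^2)\big)=\I^H_\meas(\mu).
\]
If moreover $\mu$ is carried by $[0,\infty)$, then
\[
\sum_{k\ge1}\big(\tau^{-1}G(z_{2k-1})+G(z_{2k}/\tau)\big)=\I^L_\meas(\mu).
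\]
\end{theorem}

These are the rate functions of the undeformed ensembles. For $\beta=2$ and a spike $\theta$ along $e_n$, the rate functions found in \cite[Theorems 5.1 and 5.2]{NR} are
\begin{equation}\label{NR}
\I^H_\meas(\mu)-\theta b_1+\frac{\theta^2}2\qquad\text{and}\qquad\I^L_\meas(\mu)+\frac{(\theta^{-1}-1)b_1+\log\theta}\tau ,
\end{equation}
in the additive and the multiplicative model respectively.

\subsection{From coefficients to measures}
We refer to \cite{DZ} for large deviations. We use the contraction principle for measurable maps $f$ that are continuous only at the points where the good rate function is finite. The usual proof applies. Indeed, for $C$ closed, such a point lies in $\overline{f^{-1}(C)}$ only if it lies in $f^{-1}(C)$; for $O$ open, it lies in $f^{-1}(O)$ only if it is interior to that set.

Our LDPs for spectral measures hold in two spaces: the probability measures on $\R$ with the weak topology, and the probability measures determined by their moments with the topology of convergence of moments.

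\begin{lemma}\label{lem:transfer}
Let $\mu_n=\mu_{M_n,e_n}$, where $\|M_n\|$ obeys the bound \eqref{tight}. Suppose that the Jacobi coefficients of $\mu_n$ satisfy an LDP for the product topology with good rate function $\mathcal J$. Suppose also that each level set of $\mathcal J$ consists of uniformly bounded sequences with all $a_k>0$. Then $(\mu_n)$ satisfies the LDP in both spaces, with good rate function $\mathcal J((a_k,b_k)_k)$ on $\M_\infty$ and $\infty$ elsewhere. If $M_n\ge0$, the analogous statement holds for the coefficients $z_k$ and measures on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Phi$ send a bounded sequence to $\mu_{J,\delta_1}$ and any other sequence to a fixed measure. Let $\Phi_L$ be $\Phi$ preceded by truncation of each coordinate to $[-L,L]$. The map $\Phi_L$ is continuous, because its values are carried by a fixed compact set and each moment depends continuously on finitely many coordinates. On a given level set of $\mathcal J$ we have $\Phi_L=\Phi$ for large $L$. On the event $\|M_n\|\le L$, the map $\Phi_L$ sends the coefficients of $\mu_n$ to $\mu_n$. The claim follows from the theorem on exponentially good approximations \cite[Theorem 4.2.23]{DZ}.
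\end{proof}

\section{LDP for perturbations}\label{sec:main}

For each model we first treat a general deformation on the coefficient side. We then pass to the measure side for spikes.

\subsection{Additive perturbation}
Let $W_n=H_n+A_n$ and $\mu_n=\mu_{W_n,e_n}$.

\begin{theorem}\label{thm:add}
Assume that $(A_n,e_n)$ satisfies \textup{(H)}. Then $(\mu_n)$ satisfies the LDP with a good rate function $\I^W$, which is infinite outside $\M_\infty$. If $\mu\in\M_\infty$ has Jacobi coefficients $(a_k,b_k)$, then
\begin{multline}\label{IW}
\I^W(\mu)=\inf\sum_{k\ge1}\Big[\tfrac12\big(b_k-\langle v_k,Av_k\rangle\big)^2+\big\|a_kv_{k+1}-P_k^\perp Av_k\big\|^2\\
-1-\log a_k^2+\K\big(\rho\,|\,\gamma(v_{k+1})\big)\Big],
\end{multline}
where the infimum is over all frames $(A,(v_k))$. Every term of the series is nonnegative, and $\I^W$ has exactly one zero.
\end{theorem}

\begin{proof}
\emph{Step 1: Gaussian representation.} Let $\xi_k$ be centered real Gaussian variables of variance $1/(\beta'n)$ and $g_k$ standard vectors of $\KK^n$, all independent. We claim that the coefficients of $\mu_n$ have the law of those defined by
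\begin{equation}\label{rec}
v_1=e,\qquad b_k=\langle v_k,Av_k\rangle+\xi_k,\qquad a_kv_{k+1}=P_k^\perp(Av_k+g_k),
\end{equation}
with $(A,e)=(A_n,e_n)$. The recursion stops when $a_k=0$.

Run \eqref{lanczos} for $W_n$, and let $\mathfrak F_k$ be the $\sigma$-field generated by $H_nv_1,\dots,H_nv_k$. The vectors $v_1,\dots,v_k$ are $\mathfrak F_{k-1}$-measurable. Suppose that, given $\mathfrak F_{k-1}$, the compression of $H_n$ to the range of $P_{k-1}^\perp$ has density proportional to $\exp(-\frac{\beta'n}2\tr H^2)$. This is true for $k=1$. Complete $v_k$ to an orthonormal basis of that range. By invariance,
\[
\langle v_k,H_nv_k\rangle,\qquad P_k^\perp H_nv_k,\qquad P_k^\perp H_nP_k^\perp
\]
are conditionally independent. The first two are distributed as $\xi_k$ and $P_k^\perp g_k$, and the third again has a density of the above form. The components of $H_nv_k$ along $v_1,\dots,v_{k-1}$ are $\mathfrak F_{k-1}$-measurable, because $H_n$ is self-adjoint. So the hypothesis holds at the next step, and the claim follows.

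\emph{Step 2: contraction.} Let $M$ be the Gram measure of the system $(A;e,g_1,g_2,\dots)$, as defined in Section \ref{sec:gram}. By Lemma \ref{lem:gram} and independence, the pair $((\xi_k),M)$ satisfies the LDP with good rate function
\begin{equation}\label{joint}
\sum_{k\ge1}\big(\tfrac12\xi_k^2+\Lambda(g_k)\big)
\end{equation}
if $M$ comes from an admissible system, and $\infty$ otherwise.

The recursion \eqref{rec} makes sense in any system with $\|e\|=1$. Suppose that \eqref{joint} is finite, so that $\gamma(g_k)\ne0$ for every $k$. Since $P_k^\perp(Av_k+g_k)-g_k$ belongs to $\Cy(v_1,\dots,v_k)$, induction gives
\begin{equation}\label{innov}
a_k>0,\qquad\Cy(v_1,\dots,v_{k+1})=\Cy(e,g_1,\dots,g_k),\qquad\gamma(g_k)=a_k^2\,\gamma(v_{k+1}).
\end{equation}
As long as $a_1,\dots,a_{k-1}>0$, the vector $v_k$ is a sum of polynomials in $A$ of degree less than $k$ applied to $e,g_1,\dots,g_{k-1}$. The coefficients of these polynomials are continuous functions of finitely many moments of $M$. Hence the map $((\xi_k),M)\mapsto(a_k,b_k)_k$ is continuous wherever the rate is finite. The Jacobi coefficients therefore satisfy the LDP, and the good rate function $\mathcal J$ is the infimum of \eqref{joint} over the preimage.

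\emph{Step 3: identification.} Take a point of finite rate in the preimage of $(a_k,b_k)_k$. It produces a frame, and
\[
\|g_k\|\ge\|P_k^\perp g_k\|=\|a_kv_{k+1}-P_k^\perp Av_k\| .
\]
By \eqref{innov}, the $k$-th term of \eqref{joint} is then at least the $k$-th term of \eqref{IW}. Conversely, given a frame and coefficients with all $a_k>0$, put
\[
\xi_k=b_k-\langle v_k,Av_k\rangle,\qquad g_k=a_kv_{k+1}-P_k^\perp Av_k .
\]
Then \eqref{rec} and \eqref{innov} hold, and the two series agree term by term. So $\mathcal J$ is the right side of \eqref{IW}, and the terms are nonnegative by \eqref{Lam}.

On a level set of \eqref{joint}, inequality \eqref{Lam} bounds $|\xi_k|$ and $\|g_k\|$ uniformly in $k$. An admissible operator has $\|A\|\le\sup_n\|A_n\|$, so $a_k$ and $b_k$ are uniformly bounded as well. Lemma \ref{lem:transfer} now gives the LDP for $\mu_n$.

Finally, \eqref{joint} vanishes only when all $\xi_k=0$ and $M=\operatorname{diag}(\nu,\rho,\rho,\dots)$. Since the infimum in the contraction principle is attained, $\I^W$ has exactly one zero.
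\end{proof}

We now turn to finite rank. Let $\Theta$ be a self-adjoint operator on a finite-dimensional space $F$, and $e\in F$ a unit vector such that $F$ is spanned by $e$ and the range of $\Theta$. Let $F'$ be the orthogonal complement of $e$ in $F$.

For a spike along a unit vector $u$, we write
\[
p=|\langle u,e\rangle|^2,\qquad q=1-p .
\]
For $\mu\in\M_\infty$, $t\ne0$ and $0\le s\le q$, we define
\begin{equation}\label{Q}
\mathcal Q_t(\mu,s)=\inf_\lambda\ t\Big((1-s)\lambda-\frac p{\G_\mu(\lambda)}\Big),
\end{equation}
where $\lambda$ ranges over $(\zeta_+,\infty)$ if $t>0$ and over $(-\infty,\zeta_-)$ if $t<0$.

\begin{theorem}\label{thm:fin}
Suppose that $A_n=\Theta\oplus0$ and $e_n=e$ in a decomposition $\KK^n=F\oplus F^\perp$. Then \textup{(H)} holds, and for $\mu\in\M_\infty$:
\begin{enumerate}
\item We have
\begin{multline}\label{fin}
\I^W(\mu)=\I^H_\meas(\mu)+\tfrac12\tr\Theta^2\\
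-\sup_T\Big\{\tr(\Theta T^*JT)+\tfrac12\tr(\Theta R\Theta R)+\log\det(R|_{F'})\Big\},
\end{multline}
where $T$ ranges over the contractions $F\to\ell^2$ with $Te=\delta_1$, and $R=1-T^*T$. The supremum is finite, so $\I^W$ and $\I^H_\meas$ are finite on the same set.
\item If $\Theta=\theta uu^*$ with $\theta\ne0$, then
\begin{equation}\label{rk1}
\I^W(\mu)=\I^H_\meas(\mu)+\frac{\theta^2}2-\sup_{0<r\le1}\Big\{\mathcal Q_\theta(\mu,qr)+\frac{\theta^2q^2r^2}2+\log r\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here $\rho$ is the Dirac mass at $0$, $E=\{0\}$, and $\m$ counts the nonzero eigenvalues of $\Theta$. Any frame embeds isometrically, eigenspace by eigenspace, into $F\oplus\ell^2$, in such a way that $A$ is intertwined with $\Theta\oplus0$ and $v_1$ is sent to $e$. So we may take $A=\Theta\oplus0$ and $v_k=V\delta_k$, where $V:\ell^2\to F\oplus\ell^2$ is an isometry with $V\delta_1=e$.

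The map $T=V^*|_F$ is a contraction with $Te=\delta_1$. Any such contraction satisfies $T^*\delta_1=e$, hence $Re=0$ and $TF'\perp\delta_1$. It arises from the isometry $V=T^*\oplus(1-TT^*)^{1/2}$.

Let $B=V^*AV=T\Theta T^*$, so that $B_{jk}=\langle v_j,Av_k\rangle$. Leave aside the entropies in \eqref{IW} and expand the squares. The first $K$ terms sum to
\[
\sum_{k\le K}\Big(\tfrac12b_k^2+G(a_k^2)-b_kB_{kk}-2a_k\Re B_{k+1,k}+\|Av_k\|^2\Big)-\frac12\sum_{j,k\le K}|B_{jk}|^2 .
\]
Since $B$ has finite rank and $J$ is bounded, Theorem \ref{thm:sum} shows that this tends to
\[
\I^H_\meas(\mu)-\tr(JB)+\tr\big(\Theta^2(1-R)\big)-\tfrac12\tr\big(\Theta(1-R)\Theta(1-R)\big).
\]
The last two terms add up to $\frac12\tr\Theta^2-\frac12\tr(\Theta R\Theta R)$.

For the entropies, $\K(\rho\,|\,\gamma(v_k))=-\log\gamma(v_k)(\{0\})$. Let $\Pi_0$ be the projection onto $\ker A$ and $\Pi$ the projection onto the summand $\ell^2$. Then $\gamma(v_k)(\{0\})$ is the squared distance from $\Pi_0v_k$ to $\Span(\Pi_0v_j:j<k)$. By the choice of $F$, the space $F\cap\ker A$ is spanned by $\Pi_0v_1$. So this is also the squared distance from $\Pi v_k$ to $\Span(\Pi v_j:2\le j<k)$. If $\pi_K$ is the projection onto $\Span(\delta_2,\dots,\delta_K)$, we get
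\[
\prod_{k=2}^K\gamma(v_k)(\{0\})=\det\big(\langle\Pi v_i,\Pi v_j\rangle\big)_{2\le i,j\le K}=\det(1-T^*\pi_KT),
\]
which decreases to $\det(R|_{F'})$. This proves \eqref{fin}. The expression in braces is bounded above, and it is finite when $T$ vanishes on $F'$.

(2) Choose the phase of $u$ so that $\langle e,u\rangle=\sqrt p$. If $p<1$, then $F'$ is a line, on which $R$ acts as a scalar $r\in[0,1]$. The vector $f=Tu$ satisfies
\begin{equation}\label{f}
f_1=\sqrt p,\qquad\|f\|^2=1-qr ,
\end{equation}
and every such $f$ comes from some $T$. The expression in braces in \eqref{fin} equals $\theta\langle f,Jf\rangle+\frac12\theta^2q^2r^2+\log r$. Lemma \ref{lem:sphere} gives its supremum over $f$. If $p=1$, both suprema in \eqref{fin} and \eqref{rk1} equal $\theta b_1$.
\end{proof}

\begin{remarks}
(1) For $p=1$, formula \eqref{rk1} is the first rate function in \eqref{NR}. For $p<1$ it is the one sought in \cite[Section 6.2]{NR}. The correction has the form of the TAP free energy of a spherical spin glass; compare \cite{BK}.

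(2) Assumption (H3) cannot be dropped. Take $p=0$ and $\theta>1$, so that $\rho$ and $\nu$ are the same as for $A_n=0$. Let $\mu$ have $b_2=\theta$, all other $b_k=0$ and all $a_k=1$. Then $\zeta_+=\theta+\theta^{-1}$, and the choice $r=\theta^{-2}$ in \eqref{rk1} gives
\[
\I^W(\mu)\le\I^H_\meas(\mu)-\mathcal F_H(\theta+\theta^{-1})<\I^H_\meas(\mu)<\infty .
\]
A sequence alternating between this spike and $A_n=0$ thus satisfies (H1) and (H2), but no LDP.
\end{remarks}

\subsection{Multiplicative perturbation}
Let $\Sigma_n$ be a deterministic positive definite matrix, $S_n=\Sigma_n^{1/2}X_nX_n^*\Sigma_n^{1/2}$ and $\mu_n=\mu_{S_n,e_n}$. Frames now refer to the limiting data of $(\Sigma_n,e_n)$, and their operator is denoted by $\Sigma$. We write $d_k$ for the squared distance from $\Sigma^{1/2}v_k$ to $\Span(\Sigma^{1/2}v_j:j<k)$.

\begin{theorem}\label{thm:mult}
Assume that $(\Sigma_n,e_n)$ satisfies \textup{(H)} and that $\sup_n\|\Sigma_n^{-1}\|<\infty$. Then $(\mu_n)$ satisfies the LDP with a good rate function $\I^S$, which is infinite unless $\mu\in\M_\infty$ is carried by $[0,\infty)$. For such $\mu$:
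\begin{enumerate}
\item With the infimum taken over all frames,
\begin{multline}\label{IS}
\I^S(\mu)=\inf\sum_{k\ge1}\Big[\frac1\tau\Big(\big\|\Sigma^{-1/2}\big(\sqrt{z_{2k-1}}\,v_k+\sqrt{z_{2k}}\,v_{k+1}\big)\big\|^2-1-\log\frac{z_{2k-1}}{d_k}\Big)\\
-1-\log\frac{z_{2k}}\tau+\K\big(\rho\,|\,\gamma(v_{k+1})\big)+\int\log x\,d\rho(x)\Big].
\end{multline}
Every term is nonnegative, and $\I^S$ has exactly one zero.
\item Let $\Sigma_n=1+(\theta-1)u_nu_n^*$, where $\theta>0$, $\theta\ne1$, and $u_n$ is a unit vector with $|\langle u_n,e_n\rangle|^2=p$. Then, with $\kappa=1-\theta^{-1}$,
\[
\I^S(\mu)=\I^L_\meas(\mu)+\frac{\log\theta}\tau-\sup_{0<r\le1}\Big\{\frac{\mathcal Q_\kappa(\mu,qr)-\log(1-\kappa qr)}\tau+\log r\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply the Golub--Kahan bidiagonalization \cite{GK} to $Y=\Sigma_n^{1/2}X_n$, starting from $v_1=e_n$. Thus $\tilde v_k\in\KK^N$ is the normalized component of $Y^*v_k$ orthogonal to $\tilde v_1,\dots,\tilde v_{k-1}$, and $v_{k+1}$ is the normalization of $P_k^\perp Y\tilde v_k$. One has
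\[
Y^*v_k=\sqrt{z_{2k-2}}\,\tilde v_{k-1}+\sqrt{z_{2k-1}}\,\tilde v_k,\qquad Y\tilde v_k=\sqrt{z_{2k-1}}\,v_k+\sqrt{z_{2k}}\,v_{k+1}.
\]
Computing $YY^*v_k$ shows that these $z_k$ are the coefficients \eqref{zpar} of $\mu_n$.

Let $(w_k)$ be the Gram--Schmidt orthonormalization of $(\Sigma_n^{1/2}v_k)$, and $Q_k^\perp$ the projection onto $\{w_1,\dots,w_k\}^\perp$. Reveal $X_n^*w_1$, $X_n\tilde v_1$, $X_n^*w_2,\dots$ in this order. Each of $w_1,\tilde v_1,w_2,\dots$ is determined by what has been revealed before it is used. By invariance and induction, the block of $X_n$ between the orthogonal complements of the vectors already used keeps independent Gaussian entries.

The component of $X_n^*w_k$ orthogonal to $\tilde v_1,\dots,\tilde v_{k-1}$ is therefore Gaussian. Given the past, its squared norm $\xi_k$ has the Gamma law with shape $\beta'(N-k+1)$ and rate $\beta'N$. Since $X_n^*w_j\in\Span(\tilde v_1,\dots,\tilde v_j)$ for every $j$, this component is $\sqrt{\xi_k}\,\tilde v_k$, and $\langle w_j,X_n\tilde v_k\rangle=0$ for $j<k$. Next, $Q_k^\perp X_n\tilde v_k$ is conditionally distributed as $\sqrt{\tau_n}\,Q_k^\perp g_k$, with $g_k$ a standard vector. Hence $(z_k)$ has the law of the sequence defined by
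\begin{equation}\label{recL}
\begin{gathered}
z_{2k-1}=d_k\xi_k,\\
\sqrt{z_{2k-1}}\,v_k+\sqrt{z_{2k}}\,v_{k+1}=\Sigma^{1/2}\big(\sqrt{\xi_k}\,w_k+\sqrt{\tau_n}\,Q_k^\perp g_k\big),
\end{gathered}
\end{equation}
where $\Sigma=\Sigma_n$ and all the $\xi_k$ and $g_k$ are independent.

Let $M$ be the Gram measure of $(\Sigma_n;e_n,g_1,\dots)$. By Lemma \ref{lem:gram}, the triple $(\tau_n,(\xi_k),M)$ satisfies the LDP. Its rate function is finite only if the first coordinate is $\tau$ and $M$ comes from an admissible system, and it then equals
\begin{equation}\label{jointL}
\sum_{k\ge1}\big(\tau^{-1}G(\xi_k)+\Lambda(g_k)\big).
\end{equation}
In any system, \eqref{recL} produces orthonormal vectors. Indeed, the inner product of the right side of its second line with $v_j$ is $0$ for $j<k$ and $\sqrt{d_k\xi_k}$ for $j=k$. Where \eqref{jointL} is finite, the induction that gave \eqref{innov} shows that all $z_k>0$ and
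\begin{equation}\label{innovL}
z_{2k}\,\gamma(v_{k+1})(dx)=\tau x\,\gamma(g_k)(dx).
\end{equation}
The map defining $(z_k)$ is continuous at these points by the argument of Step 2 above, with polynomials in $\Sigma^{1/2}$. So the contraction principle applies.

Put $y_k=\Sigma^{-1/2}(\sqrt{z_{2k-1}}\,v_k+\sqrt{z_{2k}}\,v_{k+1})$. By \eqref{recL},
\[
\|y_k\|^2=\xi_k+\tau\|Q_k^\perp g_k\|^2 .
\]
With \eqref{innovL}, this shows that the $k$-th term of \eqref{jointL} is at least that of \eqref{IS}, with equality if $g_k=Q_k^\perp g_k$. Conversely, take a frame and positive numbers $z_k$. For $j\le k$, the inner product $\langle\Sigma^{1/2}v_j,y_k\rangle$ is $\sqrt{z_{2k-1}}$ if $j=k$ and $0$ otherwise. Hence $\xi_k=z_{2k-1}/d_k$ and $g_k=\tau^{-1/2}Q_k^\perp y_k$ solve \eqref{recL} with $\tau_n$ replaced by $\tau$, and they give equality.

Finally, $z_{2k-1}+z_{2k}\le\|\Sigma\|(\xi_k+\tau\|g_k\|^2)$ is uniformly bounded on each level set, so Lemma \ref{lem:transfer} applies. The zero is unique because that of \eqref{jointL} is unique.

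(2) Frames are parametrized as in Theorem \ref{thm:fin}, with $\Sigma-1$ in the role of $A$. Here $\rho$ is the Dirac mass at $1$, so $\int\log x\,d\rho=0$. For $p<1$, the sequence $f_k=\langle v_k,u\rangle$ ranges over the solutions of \eqref{f}, and the entropies add up to $-\log r$. We have $\Sigma^{-1}=1-\kappa uu^*$ and
\begin{gather*}
\sum_k\big|\sqrt{z_{2k-1}}f_k+\sqrt{z_{2k}}f_{k+1}\big|^2=\langle f,Jf\rangle,\\
\prod_{k\le K}d_k=\det\big(\langle v_i,\Sigma v_j\rangle\big)_{i,j\le K}\longrightarrow1+(\theta-1)\|f\|^2=\theta(1-\kappa qr).
\end{gather*}
By Theorem \ref{thm:sum}, the series in \eqref{IS} equals
\[
\I^L_\meas(\mu)+\tau^{-1}\big(\log\theta+\log(1-\kappa qr)-\kappa\langle f,Jf\rangle\big)-\log r ,
\]
and Lemma \ref{lem:sphere} concludes. For $p=1$ the same computation holds with $f=\delta_1$ and $r=1$, and it gives the second rate function in \eqref{NR}.
\end{proof}

\section{The measure side in full rank}\label{sec:full}

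We return to the additive model. Let $\sigma=\rho\boxplus\SC$ be the free convolution, which is the limiting eigenvalue distribution of $W_n$ \cite{Pastur}. Let $D_n$ be the diameter of the spectrum of $A_n$, and $D=\limsup_nD_n$.

\begin{theorem}\label{thm:full}
Assume \textup{(H)} and let $\mu\in\M_\infty$.
\begin{enumerate}
\item We have $\sqrt{\I^W(\mu)}\ge\sqrt{\K(\sigma\,|\,\mu)}-D$. If $\supp\mu\subset\supp\sigma$, then also
\[
\sqrt{\I^W(\mu)}\le\sqrt{\K(\sigma\,|\,\mu)}+D ,
\]
so that $\I^W(\mu)<\infty$ if and only if $\K(\sigma\,|\,\mu)<\infty$.
\item If $A_ne_n=\theta_ne_n$ with $\theta_n\to\theta$, then
\[
\I^W(\mu)\ge\tfrac12(b_1-\theta)^2+a_1^2-1+\K(\sigma\,|\,\eta_\mu),
\]
with equality when $\supp\eta_\mu\subset\supp\sigma$. This inclusion holds if $\supp\sigma$ is an interval containing $\supp\mu$.
\end{enumerate}
\end{theorem}

Let $d$ be the bounded Lipschitz distance. For random finite measures $\eta_n$, define the local rate
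\[
\underline r(\eta)=-\lim_{\varepsilon\downarrow0}\limsup_n\frac1{\beta'n}\log\PP\big(d(\eta_n,\eta)<\varepsilon\big),
\]
and define $\overline r(\eta)$ in the same way with $\liminf$. Under an LDP, both equal the rate function. We need two lemmas, which are proved after the theorem.

\begin{lemma}\label{lem:weights}
Let $B_n$ be $W_n$ or its compression to $e_n^\perp$, and let $g$ be an independent standard vector of the same space. Put $\Lambda_\sigma(\eta)=\eta(\R)-1+\K(\sigma\,|\,\eta)$. The local rates of $\mu_{B_n,g}$ satisfy $\underline r(\eta)\ge\Lambda_\sigma(\eta)$ for every $\eta$, and $\overline r(\eta)\le\Lambda_\sigma(\eta)$ if $\supp\eta\subset\supp\sigma$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $\Delta$ be a deterministic self-adjoint matrix and $c=\frac{\beta'n}2\tr\Delta^2$. For a Borel set $U$, put $x=-\log\PP(H_n\in U)$ and $y=-\log\PP(H_n+\Delta\in U)$. Then $\sqrt x\le\sqrt y+\sqrt c$ and $\sqrt y\le\sqrt x+\sqrt c$.
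\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:full}]
(1) We compare $e_n$ with a random direction. Let $g$ be a standard vector independent of $H_n$, and $\mu_n'=\mu_{W_n,g}/\|g\|^2$. The variable $\|g\|$ is independent of $\mu_n'$ and tends to $1$ in probability. Also, $\eta\mapsto\eta/\eta(\R)$ is continuous at $\mu$. So $\mu_n'$ and $\mu_{W_n,g}$ have the same local rates at $\mu$. By Lemma \ref{lem:weights}, these rates are at least $\K(\sigma\,|\,\mu)$, with equality if $\supp\mu\subset\supp\sigma$.

Given $g$, choose a unit vector $w$ such that the reflection $O=1-2ww^*$ sends $e_n$ to a multiple of $g$. Conditionally on $g$, the measure $\mu_n'$ is distributed as $\mu_{H_n+\Delta+A_n,e_n}$, where
\[
\Delta=OA_nO-A_n=-2\big(ww^*A_n(1-ww^*)+(1-ww^*)A_nww^*\big).
\]
Now $\|(1-ww^*)A_nw\|^2$ is the variance of $\mu_{A_n,w}$, which is at most $D_n^2/4$. Hence $\tr\Delta^2\le2D_n^2$. For a ball $\mathcal U$ around $\mu$, write $\PP(\mu_n\in\mathcal U)=\exp(-\beta'nx_n^2)$ with $x_n\ge0$. Lemma \ref{lem:shift} gives
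\[
e^{-\beta'n(x_n+D_n)^2}\le\PP(\mu_n'\in\mathcal U\mid g)\le e^{-\beta'n(x_n-D_n)_+^2}.
\]
Take expectations, let $n\to\infty$ and shrink $\mathcal U$. Both inequalities follow from Theorem \ref{thm:add}.

(2) In the decomposition $\KK e_n\oplus e_n^\perp$,
\[
W_n=\begin{pmatrix}\theta_n+\xi&g^*\\ g&B_n\end{pmatrix},
\]
where $\xi$ is centered Gaussian with variance $1/(\beta'n)$, $g$ is standard, and $\xi$, $g$, $B_n$ are independent. By Schur's formula and \eqref{strip}, $\mu_n$ has mean $\theta_n+\xi$ and stripped measure $\mu_{B_n,g}$.

On the compact set of probability measures on $[-L,L]$, the map $\mu\mapsto(b_1,\eta_\mu)$ is continuous and injective by \eqref{strip}. It is thus a homeomorphism onto its image. In view of \eqref{tight}, the local rates of $\mu_n$ at $\mu$ are those of the independent pair $(\theta_n+\xi,\mu_{B_n,g})$ at $(b_1,\eta_\mu)$. Lemma \ref{lem:weights} gives the inequality and the case of equality. The last assertion holds because $J'$ is a compression of $J$.
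\end{proof}

\begin{remark}
In the case of equality, part (2) and \eqref{IW} together form a sum rule whose reference measure is the free convolution $\sigma$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
For a $1$-Lipschitz function $f$, the map $H\mapsto n^{-1}\tr f(H+A_n)$ is $n^{-1/2}$-Lipschitz for the Hilbert--Schmidt norm. By Gaussian concentration, the empirical measure of $W_n$ therefore concentrates around $\sigma$ at speed $n^2$, as in \cite{GZ}. By interlacing, so does that of $B_n$. Choose $\varepsilon_n\to0$ so slowly that the empirical measure is within $\varepsilon_n$ of $\sigma$ outside an event of superexponentially small probability. Let $\Omega_n$ be the set of matrices with this property and with norm at most $L$.

Consider a deterministic sequence $B_n\in\Omega_n$. Each subsequence has a further subsequence satisfying (H1) and (H3) with $\rho=\sigma$. Along it, apply Lemma \ref{lem:gram} with $k=1$ and $e_n=0$. We find that $\mu_{B_n,g}$ satisfies an LDP whose rate function is at least $\Lambda_\sigma$, and equal to $\Lambda_\sigma$ on measures carried by $\supp\sigma\subset E$. Since the sequence was arbitrary, for every $\varepsilon>0$,
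\begin{align*}
\limsup_n\frac1{\beta'n}\log\sup_{B\in\Omega_n}\PP\big(d(\mu_{B,g},\eta)\le\varepsilon\big)&\le-\inf_{d(\eta',\eta)\le\varepsilon}\Lambda_\sigma(\eta'),\\
\liminf_n\frac1{\beta'n}\log\inf_{B\in\Omega_n}\PP\big(d(\mu_{B,g},\eta)<\varepsilon\big)&\ge-\Lambda_\sigma(\eta),
\end{align*}
the second bound being valid when $\supp\eta\subset\supp\sigma$. Integrate over $B_n$ and let $L\to\infty$, using \eqref{tight}. Then let $\varepsilon\to0$, using the lower semicontinuity of $\Lambda_\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
This is a classical consequence of H\"older's inequality. The density $Z$ of the shifted law satisfies $\mathbb EZ^\alpha=e^{\alpha(\alpha-1)c}$, so $y\ge(1-\alpha^{-1})x-(\alpha-1)c$ for all $\alpha>1$. If $0<c<x<\infty$, the choice $\alpha=\sqrt{x/c}$ gives $y\ge(\sqrt x-\sqrt c)^2$. The other cases of the first inequality are immediate. The second follows by exchanging the two laws.
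\end{proof}

\section{Appendix}

\subsection{Gram measures of Gaussian vectors}\label{sec:gram}
Fix a compact interval $\mathcal L$ containing the spectra of all the $A_n$. In the multiplicative model we take $\mathcal L\subset(0,\infty)$. The \emph{Gram measure} of a system is the matrix measure
\[
M_{ij}(B)=\langle y_i,1_B(A)y_j\rangle .
\]
We equip the nonnegative matrix measures on $\mathcal L$, of a given finite or infinite size, with the topology of entrywise weak convergence.

Every such $M$ is the Gram measure of a \emph{canonical system}: multiplication by $x$ on $L^2(M)$, with the constant coordinate vectors. In any other system with Gram measure $M$, the invariant subspace generated by the vectors is a copy of the canonical one. Hence the numbers $\Lambda(y_j)$ depend only on $M$, and $M$ comes from an admissible system if and only if its canonical system is admissible.

\begin{lemma}\label{lem:gram}
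Assume \textup{(H)}, where we also allow $e_n=0$, and dimension $n-1$ in place of $n$. Let $1\le k\le\infty$ and let the $g_j$ be independent standard vectors. The Gram measure $M_n$ of $(A_n;e_n,(g_j)_{j\le k})$ satisfies the LDP with good rate function equal to $\sum_{1\le j\le k}\Lambda(y_j)$ if $M$ comes from an admissible system $(A;y_0,y_1,\dots)$, and to $\infty$ otherwise.
\end{lemma}

\begin{proof}
An infinite canonical system is admissible if and only if those of all its finite sections are. By the Dawson--G\"artner theorem we may thus assume $k<\infty$. Exponential tightness follows from that of the variables $\|g_j\|^2$. By \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}, it suffices to show that both local rates at a given $M$ have the stated value.

\emph{Step 1: partitions.} Choose nested finite partitions $\mathcal P_\ell$ of an interval containing $\mathcal L$ into half-open cells, with mesh tending to $0$. We require their endpoints to avoid a countable set, consisting of the atoms of $\rho$, $\nu$, $\tr M$ and $\m|_{\R\setminus E}$ and the endpoints of the components of $\R\setminus E$. Then, for each cell $I$, either the interior of $I$ meets $E$ or the closure of $I$ misses $E$. Consequently
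\[
\m_n(I)/n\to\rho(I),\qquad\mu_{A_n,e_n}(I)\to\nu(I),\qquad\m_n(I)\to\m(I)\in\{0,1,\dots,\infty\}.
\]

\emph{Step 2: one cell.} Project $e_n,g_1,\dots,g_k$ onto the range of $1_I(A_n)$ and apply Gram--Schmidt. If the projection of $e_n$ vanishes, start from an arbitrary unit vector of that range; if the range is trivial, $M_n(I)=0$. This is Bartlett's decomposition. It writes $M_n(I)=U^*U$, where $U=(U_{ij})_{0\le i,j\le k}$ is upper triangular with independent entries and nonnegative diagonal. The rows of index $i\ge\m_n(I)$ vanish, and $U_{00}^2=\mu_{A_n,e_n}(I)$. In the remaining rows, the off-diagonal entries have density proportional to $e^{-\beta'n|t|^2}$. For $1\le j<\m_n(I)$, the variable $U_{jj}^2$ has the Gamma law with shape $\beta'(\m_n(I)-j)$ and rate $\beta'n$.

By the LDPs for Gaussian and Gamma variables, $U$ satisfies the LDP with rate
\[
\sum_{j=1}^k\Big(\sum_i|U_{ij}|^2-\rho(I)-\rho(I)\log\frac{U_{jj}^2}{\rho(I)}\Big)
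\]
on the set where $U_{00}^2=\nu(I)$ and the rows of index $i\ge\m(I)$ vanish, and $\infty$ elsewhere. The logarithmic term is omitted if $\rho(I)=0$.

For a Gram matrix $\Gamma$, let $s_j(\Gamma)$ be the squared distance from the $j$-th vector to the span of the previous ones. If $\Gamma=U^*U$, then $U_{jj}^2\le s_j(\Gamma)$. When $\rho(I)>0$ we have $\m(I)=\infty$, and equality holds for all $j$ for the Cholesky factor in which each row with a zero pivot vanishes. When $\rho(I)=0$, the QR decomposition shows that a factor with the required zero rows exists if and only if $\rank\Gamma\le\m(I)$. By contraction, $M_n(I)$ satisfies the LDP with good rate function
\[
\Lambda_I(\Gamma)=\sum_{j=1}^k\Big(\Gamma_{jj}-\rho(I)-\rho(I)\log\frac{s_j(\Gamma)}{\rho(I)}\Big)
\]
if $\Gamma_{00}=\nu(I)$ and $\rank\Gamma\le\m(I)$, and $\infty$ otherwise.

\emph{Step 3: local rates.} The matrices $M_n(I)$, $I\in\mathcal P_\ell$, are independent. Put $\Lambda^\ell=\sum_{I\in\mathcal P_\ell}\Lambda_I(M(I))$ and
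\[
\mathcal V_{\ell,\varepsilon}=\{M':\|M'(I)-M(I)\|<\varepsilon\text{ for all }I\in\mathcal P_\ell\}.
\]
Each $\mathcal V_{\ell,\varepsilon}$ is a neighborhood of $M$, because $M$ does not charge the endpoints. So both local rates at $M$ are at least $\sup_\ell\Lambda^\ell$. Each neighborhood of $M$ contains some $\mathcal V_{\ell,\varepsilon}$, because the mesh tends to $0$. So both local rates equal $\sup_\ell\Lambda^\ell$.

\emph{Step 4: identification.} The conditions $M_{00}(I)=\nu(I)$ and $\rank M(I)\le\m(I)$ hold for all cells if $M$ comes from an admissible system. Conversely, suppose that they hold for all cells. Then $M_{00}=\nu$. Outside $E$, the measure $M$ is carried by the atoms $t$ of $\m$, and $\rank M(\{t\})\le\m(\{t\})$. Since $\rank M(\{t\})$ is the multiplicity of $t$ in the canonical system, that system is admissible. Thus $\sup_\ell\Lambda^\ell=\infty$ unless $M$ comes from an admissible system, which we now assume.

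Fix $j$. Let $h_\ell$ be the function equal to $s_j(M(I))/\rho(I)$ on each cell $I\in\mathcal P_\ell$ with $\rho(I)>0$. The contribution of $j$ to $\Lambda^\ell$ is $\|y_j\|^2-1-\int\log h_\ell\,d\rho$. It remains to show that $-\int\log h_\ell\,d\rho$ is at most $\K(\rho\,|\,\gamma(y_j))$ and converges to it.

Let $y'$ be the projection of $y_j$ onto $\Cy=\Cy(y_0,\dots,y_{j-1})$. The subspaces
\[
\Cy^\ell=\Span\big(1_I(A)y_i:\ i<j,\ I\in\mathcal P_\ell\big)
\]
increase, and their union is dense in $\Cy$. The projections $1_I(A)$ preserve $\Cy$ and $\Cy^\perp$, so Pythagoras' theorem gives
\[
s_j(M(I))=\gamma(y_j)(I)+\epsilon_\ell(I),\qquad\epsilon_\ell(I)\ge0,\qquad\sum_{I\in\mathcal P_\ell}\epsilon_\ell(I)=\dist(y',\Cy^\ell)^2\to0 .
\]
Let $h$ be the density of the absolutely continuous part of $\gamma(y_j)$ with respect to $\rho$. On each cell, $h_\ell$ is at least the average of $h$. Jensen's inequality then gives $-\int\log h_\ell\,d\rho\le\K(\rho\,|\,\gamma(y_j))$.

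By martingale convergence, the step functions $\gamma(y_j)(I)/\rho(I)$ tend to $h$ $\rho$-almost everywhere. The step functions $\epsilon_\ell(I)/\rho(I)$ tend to $0$ in $L^1(\rho)$. Hence $h_\ell\to h$ in $\rho$-probability. Since $\int h_\ell\,d\rho\le\|y_j\|^2$, the positive parts of $\log h_\ell$ are uniformly integrable. Fatou's lemma, applied to the negative parts, yields $\liminf_\ell(-\int\log h_\ell\,d\rho)\ge\K(\rho\,|\,\gamma(y_j))$.
\end{proof}

\subsection{A quadratic problem on the sphere}
The next lemma is the classical duality for a quadratic function on a sphere (see \cite{FG}). We include a proof because the dimension is infinite.

\begin{lemma}\label{lem:sphere}
For $\mu\in\M_\infty$, $t\ne0$ and $0\le s\le q$,
\[
\sup\big\{t\langle f,Jf\rangle:\ f\in\ell^2,\ f_1=\sqrt p,\ \|f\|^2=1-s\big\}=\mathcal Q_t(\mu,s).
\]
\end{lemma}

\begin{proof}
Write $f=\sqrt p\,\delta_1+\psi$, where $\psi\perp\delta_1$ and $\|\psi\|^2=c:=q-s$. Put $B=tJ'$ and $y=t\sqrt p\,a_1\delta_2$, and let $\zeta$ be the top of the spectrum of $B$. For $x>\zeta$ let $\psi_x=(x-B)^{-1}y$. Completing the square,
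\begin{equation}\label{square}
t\langle f,Jf\rangle=\big[tpb_1+xc+\langle y,\psi_x\rangle\big]-\langle\psi-\psi_x,(x-B)(\psi-\psi_x)\rangle .
\end{equation}
With $x=t\lambda$, formula \eqref{strip} shows that the bracket is the function minimized in \eqref{Q}. So the supremum is at most $\mathcal Q_t(\mu,s)$.

If $c=0$, equality follows by letting $x\to\infty$. If $\|\psi_x\|^2=c$ for some $x$, take $\psi=\psi_x$. In the remaining case $\|\psi_x\|^2<c$ for all $x>\zeta$, because this function is continuous and tends to $0$ at infinity. Choose a unit vector $\chi\perp\delta_1$ with $\langle\chi,(\zeta-B)\chi\rangle\le\varepsilon$, and a real $\alpha$ such that $\psi=\psi_x+\alpha\chi$ has $\|\psi\|^2=c$. Then $\alpha^2\le4c$, so the term subtracted in \eqref{square} is at most $4c(x-\zeta+\varepsilon)$. Let $x\downarrow\zeta$ and $\varepsilon\downarrow0$.
\end{proof}

\end{document}
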